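# The Query Complexity of Activation Patching with Sharp Curvature Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

*Activation patching* measures the effect of each of $k$ components of a model by replacing that component and running the model again. *Attribution patching* approximates all $k$ effects with one gradient, and several methods spend further passes to correct it. We determine how much such corrections can achieve. Under a curvature bound alone, the best use of $T$ passes multiplies the worst-case error of attribution patching by $1-\Theta(\sqrt{T/k})$. For patches of size $\delta$ and derivative bounds $M_2,M_3,M_4$, the optimal error is of order $M_2\delta^2/\sqrt T+M_3\delta^3\min\{1,\sqrt k/T\}+M_4\delta^4$ until $T$ is a constant fraction of $k$. A second-order correction therefore costs a constant number of passes, a third-order correction costs $\Theta(\sqrt k)$, and a fourth-order correction costs nearly $k$, even for polynomials. The lower bounds cover adaptive randomized estimators with Hessian-vector products. Finally, we show that network structure can remove this barrier. For smooth coordinatewise activations and bounded depth and spectral norms, integrated gradients on random groups converge at a rate independent of $k$ and of the width.

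## 1 Introduction

A direct way to learn what a part of a neural network does is to change it and observe the output. This experiment is called occlusion when an input feature or concept is removed (Zeiler & Fergus, 2014), and activation patching when an internal activation is replaced (Vig et al., 2020). Repeating it for $k$ components takes $k$ evaluations, which is often too expensive. Attribution patching uses one backward pass instead (Nanda, 2023), but it can miss large effects.

Several methods reduce its error by spending more computation (Kramár et al., 2024; Hanna et al., 2024; Zhang & Wang, 2026; Zhang et al., 2026). They leave a basic question open: *how accurately can all $k$ effects be recovered from $T\ll k$ forward and backward passes?* We formulate this as a minimax problem and solve it.

Our starting point is an argument of Kůr et al. (2026) about the additivity of concept attributions. They apply Taylor's bound to each concept block and add the remainders using the orthogonality of the blocks. For a head $\gamma$ with an $M$-Lipschitz gradient and patches $d_i$ of norm $\delta$, their argument gives

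$$
\frac1k\sum_{i=1}^k\bigl|\gamma(x+d_i)-\gamma(x)-\langle\nabla\gamma(x),d_i\rangle\bigr|\le\frac{M\delta^2}{2}.\tag{1}
$$

We first show that no estimator with $o(k)$ passes improves even the leading constant in (1).

We then apply the same two steps to patches that *share* a pass. Patching a group of components together contaminates the estimate for each member. We expand this contamination by Taylor's theorem and sum its squares over the blocks. If $M_r$ bounds the $r$-th derivative, the resulting error is of order

$$
\frac{M_2\delta^2}{\sqrt T}+M_3\delta^3\min\Bigl\{1,\frac{\sqrt k}{T}\Bigr\}+M_4\delta^4.\tag{2}
$$

Each term is necessary. The last one does not decrease with $T$, so an arbitrarily accurate sublinear method needs further structure. We find such structure in layered networks by applying the blockwise argument at every neuron.

**Contributions.** We establish three groups of results.

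1. **The exact value of a curvature bound.** We determine the minimax error with its leading constant and the order of the first correction (Theorem 1).
2. **The cost of each Taylor order.** We prove that (2) is optimal up to absolute constants (Theorem 2). The fourth-order barrier persists for quartic polynomials, up to a logarithm (Theorem 3).
3. **Dimension-free patching for smooth networks.** Grouped integrated gradients attain a rate approaching $T^{-1/2}$ as the activations become smoother, and the exponent $1/2$ cannot be exceeded (Theorem 4).

## 2 Proposed Framework

**Head and Patches.** A *head* is a differentiable function $\gamma\colon\mathcal W\to\mathbb R$ on a product $\mathcal W$ of $k$ Euclidean blocks. We fix a clean representation $x\in\mathcal W$ and *patches* $d_1,\dots,d_k$, where $d_i$ is supported on block $i$. Blocks may belong to different layers, in which case $\gamma$ maps additive interventions to the output score.

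**Patching Effect.** The *effect* of patch $i$ is $\Delta_i=\gamma(x+d_i)-\gamma(x)$. If $d_i$ cancels block $i$ of $x$, then $-\Delta_i$ is the occlusion attribution.

**Pass.** A *pass* at $(u,v)\in\mathcal W^2$ returns $\gamma(u)$, $\nabla\gamma(u)$, and, if it exists, the Hessian-vector product $\nabla^2\gamma(u)v$. Answers are exact real numbers. Our upper bounds use only gradients.

**Estimator.** A *$T$-pass estimator* makes at most $T$ passes and returns $\hat\Delta\in\mathbb R^k$. It may be randomized and adaptive. It knows $x$ and the patches, and accesses $\gamma$ only through passes.

**Patching Error.** The *patching error* of an estimator and the *minimax patching error* of a class $\mathcal G$ of heads are

$$
\operatorname{PE}(\hat\Delta,\gamma)=\mathbb E\,\frac1k\sum_{i=1}^k|\hat\Delta_i-\Delta_i|,
\qquad
\operatorname{MPE}_T(\mathcal G)=\inf_{\hat\Delta}\sup_{\gamma\in\mathcal G}\operatorname{PE}(\hat\Delta,\gamma).
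$$

The infimum ranges over measurable $T$-pass estimators. Mean absolute error is also the criterion used by Zhang et al. (2026).

**Patch Coordinates.** We assume $\|d_i\|=\delta$ for all $i$, although the upper bounds need only $\|d_i\|\le\delta$. Let $J$ have columns $d_i$ and put $F(t)=\gamma(x+Jt)$, so that $\Delta_i=F(e_i)-F(0)$. Since $J/\delta$ is an isometry, a bound $M_r$ on the $r$-th derivative of $\gamma$ gives the bound $\bar M_r=M_r\delta^r$ for $F$.

Conversely, any $F$ arises from the head $\gamma(u)=F(J^\top(u-x)/\delta^2)$, with the same correspondence of bounds. A pass for this head can be simulated by one pass for $F$. We may therefore work with $F$.

## 3 Overview of Patching Estimators

### 3.1 Existing Estimators

Exhaustive patching has zero error and takes $k+1$ passes. Attribution patching returns $\nabla F(0)$ after one pass. A Hessian-vector product along $d_i$ supplies the quadratic term of effect $i$ (Zhang & Wang, 2026). Integrated gradients average $\nabla F$ along the segment from $0$ to $\mathbf 1$ (Sundararajan et al., 2017). Because they move all components together, they need not converge to the individual effects.

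### 3.2 Grouped Estimators

Assign each component independently and uniformly to one of $g\ge2$ groups. Write $G(i)$ for the group containing $i$.

**Example: Grouped Taylor Estimator.** Draw independent uniform signs $\xi_j$ and put $z_G=\sum_{j\in G}\xi_je_j$. With $H=D^2F(0)$ and $K=D^3F(0)$, return

$$
\hat\Delta_i=\partial_iF(0)+\tfrac12\,\xi_iH[z_{G(i)},e_i]+\tfrac16\,K[z_{G(i)},z_{G(i)},e_i].\tag{3}
$$

We omit the last term if $g<4\sqrt k$. Central differences of $\nabla F$ at $0$ and $\pm hz_G$ approximate all these quantities with $2g+1$ passes.

**Example: Grouped Integrated Gradients.** Let $t_\nu$ and $\omega_\nu$ be the nodes and weights of the $m$-point Gauss–Legendre rule on $[0,1]$. With $gm$ passes, return

$$
\hat\Delta_i=\sum_{\nu=1}^m\omega_\nu\,\partial_iF(t_\nu\mathbf 1_{G(i)}).\tag{4}
$$

In both estimators, component $i$ is disturbed by its *companions* $y_i=\sum_{j\in G(i)\setminus\{i\}}\xi_je_j$, where $\xi_j=1$ for (4). The companions depend on $i$, which prevents a direct sum over blocks. The following observation removes this dependence.

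**Lemma 1 (A common disturbance).** *Let $y=\sum_j\beta_j\xi_je_j$, where the $\beta_j$ are independent Bernoulli$(1/g)$ variables, independent of $\xi$. Every measurable $R\colon\mathbb R^k\to\mathbb R^k$ satisfies*

$$
\sum_{i=1}^k\mathbb E\,R_i(y_i)^2\le2\,\mathbb E\|R(y)\|^2.
$$

Indeed, $y_i$ has the law of $y$ conditioned on $\beta_i=0$, and this event has probability at least $1/2$.

## 4 Patching Guarantees

**Common Assumptions and Notation.** Vector norms are Euclidean. The norm of a matrix or multilinear form is its supremum over unit arguments, and $\|\cdot\|_F$ is the Frobenius norm. The constants $c>0$ and those implicit in $\asymp$ are absolute.

### 4.1 Curvature Alone

Let $\mathcal G(M)$ contain the heads with an $M$-Lipschitz gradient. By (1), one pass gives error at most $M\delta^2/2$. Measuring $T-1$ random effects exactly improves this bound by a fraction $(T-1)/k$. The best possible improvement is larger, but it still vanishes for $T=o(k)$.

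**Theorem 1 (Attribution patching is asymptotically optimal).** *For $2\le T\le k/5$,*

$$
\frac{M\delta^2}{2}\Bigl(1-6\sqrt{\frac Tk}\Bigr)\le\operatorname{MPE}_T(\mathcal G(M))\le\frac{M\delta^2}{2}\Bigl(1-\frac1{13}\sqrt{\frac Tk}\Bigr).
$$

Appendix A.1 contains the proof.

Lowering the guarantee of attribution patching by any fixed percentage thus takes $\Omega(k)$ passes. The proof shows that this remains true if a pass returns every derivative that exists at the query point, including the full Hessian.

### 4.2 Higher-Order Corrections

Let $\mathcal G(M_2,M_3,M_4)$ contain the $C^4$ heads with

$$
\|D^2\gamma(x)\|\le M_2,\qquad\|D^3\gamma(x)\|\le M_3,\qquad\sup_u\|D^4\gamma(u)\|\le M_4.
$$

**Theorem 2 (The minimax rate).** *For $5\le T\le2^{-13}k$ and all $M_2,M_3,M_4\ge0$,*

$$
\operatorname{MPE}_T(\mathcal G(M_2,M_3,M_4))\asymp\frac{M_2\delta^2}{\sqrt T}+M_3\delta^3\min\Bigl\{1,\frac{\sqrt k}{T}\Bigr\}+M_4\delta^4.
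$$

*The grouped Taylor estimator attains this rate.*

The upper bound is proved in Appendix A.2 and the lower bound in Appendix A.3.

One might suspect that the last term appears only because we stop assuming smoothness at order four. The next result rules this out. Let $\mathcal Q(M_4)$ contain the homogeneous quartic polynomials in $u-x$ with $\|D^4\gamma\|\le M_4$.

**Theorem 3 (The fourth-order barrier).** *For $1\le T\le2^{-13}k$,*

$$
\operatorname{MPE}_T(\mathcal Q(M_4))\ge c\,M_4\delta^4\min\Bigl\{1,\sqrt{\frac{k}{T\log k}}\Bigr\}.
$$

This is also proved in Appendix A.3. Table 1 collects the consequences.

*Table 1: Passes needed to estimate the order-$r$ Taylor terms of all effects with error $\varepsilon M_r\delta^r$, for $\varepsilon$ below an absolute constant.*

| Order $r$ | Passes |
|---|---|
| 1 | $1$ |
| 2 | $\Theta(\min\{k,\varepsilon^{-2}\})$ |
| 3 | $\Theta(\min\{k,\sqrt k/\varepsilon\})$ |
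| 4 | $\Omega(k/\log k)$ and $O(k)$ |

The change at order four has a simple cause. A bounded quadratic form must have small coefficients on average, so companions interfere weakly. The quartic $\sum_{i,j}A_{ij}t_i^2t_j^2$ has a bounded fourth derivative even when every $A_{ij}$ has constant size. A single companion can then interfere as strongly as the effect being measured.

### 4.3 Smooth Networks

The matrix $A$ in this example can have a large spectral norm. We now consider networks in which this is excluded:

$$
z_1(u)=W_1u+b_1,\qquad z_{l+1}(u)=W_{l+1}\sigma(z_l(u))+b_{l+1},\qquad\gamma(u)=\langle w,\sigma(z_L(u))\rangle.
$$

Each neuron may have its own activation. Identity activations therefore allow residual connections and patches at several depths.

Fix $\Lambda\ge1$ and an integer $r\ge2$. Assume $\|W_l\|\le\Lambda$ and $\delta\le\Lambda$. Assume that the activations are $C^{r+1}$, that $|\sigma^{(j)}|\le\Lambda$ for $2\le j\le r+1$, and that $|\sigma'|\le\Lambda$ in layers $l<L$. GELU, SiLU, softplus, and tanh qualify for every $r$ with a suitable $\Lambda$.

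Let $c_l$ be the gradient of the output with respect to $\sigma(z_l)$ at the clean point, and put $\kappa=\max_l\|c_l\|_\infty$. One backpropagation computes $\kappa$.

**Theorem 4 (Dimension-free patching).** *There is a constant $C$, depending only on $\Lambda,L,r$, such that grouped integrated gradients satisfy*

$$
\operatorname{PE}(\hat\Delta,\gamma)\le C\kappa\delta^2\bigl(g^{-1/2}+m^{-r}\bigr).
$$

*Consequently, $T\ge2$ passes suffice for error $C\kappa\delta^2\,T^{-r/(2r+1)}$. For $T\le2^{-13}k$, every estimator has error at least $c\kappa\delta^2/\sqrt T$ on some such network with $L=1$ and $\|c_1\|_\infty\le\kappa$.*

The proof is given in Appendix A.4.

Attribution patching has error $\kappa\delta^2/2$ on the network $\gamma(u)=\kappa\|u\|^2/2$. Grouping reduces this worst-case scale by any fixed factor, with a number of passes independent of $k$ and of the width. The patches need not be small.

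## 5 Related Work

**Curvature and Concept Attributions.** Kůr et al. (2026) bound the failure of insertion, occlusion, and gradient-times-input to sum to a prediction. Inequality (1) is a step in their proof, and our upper bounds in Theorems 2 and 4 develop their blockwise argument. They do not consider the cost of computing attributions.

**Correcting Attribution Patching.** Kramár et al. (2024) repair specific failure modes and study the patching of random subsets. Hanna et al. (2024) use integrated gradients for circuit discovery. The closest works are Zhang & Wang (2026), who correct the quadratic term with Hessian-vector products and leave a cubic remainder, and Zhang et al. (2026), who use a few exact measurements. The latter report that errors in GPT-2 concentrate on a few components, a structure that our worst-case classes do not assume. We know of no earlier minimax analysis of this problem, and of no earlier guarantee beyond second order for all components with $o(k)$ passes.

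**Diagonal Estimation.** The quadratic case amounts to estimating a matrix diagonal from matrix-vector products. Its $T^{-1/2}$ rate is known (Bekas et al., 2007; Dharangutte & Musco, 2023), and Amsel et al. (2024) prove closely related adaptive lower bounds. We include that case for completeness. Grouping coordinates to estimate derivatives goes back to Curtis et al. (1974), and Shi et al. (2024) use random Taylor directions to estimate higher-order differential operators.

**Proof Techniques.** Our polynomial lower bounds combine Assouad's method for adaptive measurements (Arias-Castro et al., 2013) with a signal hidden in a Gaussian array, as in Simchowitz et al. (2018). The construction for Theorem 1 uses Moreau envelopes (Moreau, 1965) and is inspired by convex formulas for extensions with Lipschitz gradients (Azagra et al., 2018). The entrywise product inequality in Appendix A.4 is classical (Horn & Johnson, 1991, Ch. 5).

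## 6 Conclusion

We determined the accuracy with which a limited number of passes can recover all patching effects. Under a curvature bound, attribution patching is asymptotically optimal among sublinear methods. More smoothness makes the quadratic term cheap and the cubic term accessible with $\Theta(\sqrt k)$ passes, while the quartic term needs nearly a full sweep. Bounded spectral norms and smooth coordinatewise activations restore a dimension-free rate.

The lower bounds are worst-case statements for patches of equal norm, and they do not constrain algorithms that read the weights. Theorem 4 does not cover attention or normalization layers, and its constant grows with depth.

### AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

### Reproducibility Statement

The paper contains no experiments. Sections 2 and 4 list the assumptions, and Appendix A proves all four theorems.

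## A Proofs for Section 4

Each lower bound averages the error over a random head. By conditioning on the estimator's own randomness, we may assume in those proofs that the estimator is deterministic.

### A.1 Proof of Theorem 1

We rescale so that $\nabla F$ is $1$-Lipschitz.

**Upper Bound.** Spend one pass at $0$ and subtract the affine part of $F$. We may then assume $F(0)=0$ and $\nabla F(0)=0$, so $|\Delta_i|\le1/2$. Put

$$
s=\Bigl\lfloor\sqrt{\frac{k}{5(T-1)}}\Bigr\rfloor\ge1,\qquad b=\frac1{10s},\qquad\pi=\frac{(T-1)s}{k}\le2b.
$$

Choose $T-1$ disjoint sets of size $s$ uniformly at random. Each component is selected with probability $\pi$. For each set $G$, query $z=\mathbf 1_G/(4s)$ and return $\hat\Delta_i=\frac14\operatorname{sign}\partial_iF(z)$ for $i\in G$. Return $0$ for the other components.

We claim that the sign is correct whenever $|\Delta_i|\ge\frac12-b$. By symmetry, suppose $\Delta_i\ge\frac12-b$. The function $\psi(t)=\frac12\|t\|^2-F(t)$ is convex and nonnegative, and $\|\nabla\psi(z)\|\le2\|z\|$. Hence

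$$
b\ge\psi(e_i)\ge\psi(z)+\langle\nabla\psi(z),e_i-z\rangle\ge\partial_i\psi(z)-2\|z\|^2.
$$

It follows that $\partial_iF(z)=z_i-\partial_i\psi(z)\ge\frac1{4s}-\frac1{8s}-b>0$, as claimed.

Such a component has expected error $|\Delta_i|-\pi/4\le\frac12-\pi/4$. Any other component has expected error at most $\frac12-b+\pi/4\le\frac12-\pi/4$. Since $\pi\ge\sqrt{T/(40k)}$, the upper bound follows.

**Construction for the Lower Bound.** We may assume $T<k/36$. Put $\eta=\sqrt{T/(2k)}<1/8$ and $n=\lfloor1/(2\eta)\rfloor$. For disjoint sets $S_+,S_-\subseteq[k]$, define

$$
\begin{aligned}
h_0(p)&=\max\Bigl\{\tfrac12\|p\|^2,\ \max_{j\in S_-}(p_j-\eta)\Bigr\},\\
h_1(q)&=\max\Bigl\{h_0^*(q),\ \max_{i\in S_+}(q_i-\eta)\Bigr\},\\
F_{S_+,S_-}(t)&=2\min_q\Bigl[h_1(q)+\tfrac12\|t-q\|^2\Bigr]-\tfrac12\|t\|^2.
\end{aligned}
$$

Here $h_0^*$ is the convex conjugate, which satisfies $0\le h_0^*(q)\le\frac12\|q\|^2$. Write $F=F_{S_+,S_-}$. The minimizer $q(t)$ is the proximal map of the convex function $h_1$, and $\nabla F(t)=t-2q(t)$. Proximal maps are firmly nonexpansive, so this gradient is $1$-Lipschitz.

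We have $F(0)=0$. For $i\in S_+$, use $h_1(q)\ge q_i-\eta$. For $j\in S_-$, use $h_1(e_j)\le\eta$. These give

$$
F(e_i)\ge\tfrac12-2\eta\quad(i\in S_+),\qquad F(e_j)\le-\tfrac12+2\eta\quad(j\in S_-).\tag{5}
$$

**Locality.** Order the indices by decreasing $t_i$, breaking ties by index. Let $B_\pm$ consist of the first $n$ members of $S_\pm$, or all members if there are fewer. We claim that $F=F_{B_+,B_-}$ in a neighborhood of $t$.

The optimality conditions at $q=q(t)$ provide $p\in\partial h_0^*(q)$ and probability vectors $\lambda,\mu$ such that

$$
t-q=\lambda_0p+\sum_{i\in A_+}\lambda_ie_i,\qquad q=\mu_0p+\sum_{j\in A_-}\mu_je_j.\tag{6}
$$

The active sets are

$$
A_+=\{i\in S_+:q_i-\eta=h_1(q)\},\qquad A_-=\{j\in S_-:p_j-\eta=h_0(p)\}.
$$

Moreover, $\lambda_0>0$ only if $h_1(q)=h_0^*(q)$, and $\mu_0>0$ only if $h_0(p)=\frac12\|p\|^2$. We call $(q,p,\lambda,\mu)$ a *certificate* at $t$, and set the multipliers of inactive indices to zero.

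*Both active sets have at most $n$ elements.* If $A_-\ne\emptyset$, the common value $a$ of $p_j$ on $A_-$ satisfies $a-\eta\ge\frac12|A_-|a^2$. Thus $|A_-|\le2(a-\eta)/a^2\le1/(2\eta)$. Testing the conjugate at the restriction of $q$ to $S_+$ gives $h_0^*(q)\ge\frac12\sum_{i\in S_+}q_i^2$, so the same argument applies to $A_+$.

*Within each sign class, active indices have strictly larger $t_i$ than inactive ones.* For $i\in S_+$, equation (6) gives $q_i=\mu_0p_i$. If $A_+\ne\emptyset$, then some such $q_i$ is positive. Hence $\mu_0>0$ and

$$
t_i=(1+\lambda_0/\mu_0)q_i+\lambda_i\qquad(i\in S_+).
$$

For $j\in S_-$, we have $t_j=(\mu_0+\lambda_0)p_j+\mu_j$. Here $\mu_0+\lambda_0>0$, because $A_+=\emptyset$ forces $\lambda_0=1$. The active indices are the maximizers of $q_i$ on $S_+$ and of $p_j$ on $S_-$, respectively, so both formulas give the strict ordering.

Every certificate at $t$ therefore has $A_\pm\subseteq B_\pm$. These inclusions, with the same sets $B_\pm$, also hold at all nearby points. Otherwise, a fixed index outside $B_+\cup B_-$ would be active along a sequence tending to $t$. The corresponding certificates are bounded, because $q$ is continuous and subgradients of the finite convex function $h_0^*$ are locally bounded. A subsequential limit would be a certificate at $t$ with that index active, which is impossible.

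Finally, deleting inactive indices preserves $h_0(p)$ and the relation $q\in\partial h_0(p)$. It therefore preserves $h_0^*(q)=\langle p,q\rangle-h_0(p)$, the value $h_1(q)$, and the optimality conditions (6). The value of $F$ is unchanged, which proves the claim.

**Counting Revealed Signs.** Put each index into $S_+$ or $S_-$ by an independent fair coin. To answer a pass at $t$, reveal signs in the order above until $n$ of each kind have been encountered, or until no indices remain. This determines $B_\pm$ and hence the answer.

The scan stops at the latest when the newly revealed coins contain $n$ of each kind. It thus reveals at most $4n\le2/\eta$ new signs in expectation. Flipping a sign that is never revealed leaves the whole run unchanged. By (5), each unrevealed component has conditional expected error at least $\frac12-2\eta$. The average patching error is therefore at least

$$
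\Bigl(\frac12-2\eta\Bigr)\Bigl(1-\frac{2T}{\eta k}\Bigr)\ge\frac12\Bigl(1-4\sqrt{\frac{2T}k}\Bigr)\ge\frac12\Bigl(1-6\sqrt{\frac Tk}\Bigr).\qquad\blacksquare
$$

### A.2 Upper Bound in Theorem 2

Take $g=\lfloor(T-1)/2\rfloor$, so that $2\le g\le k$ and $g\ge T/3$. For each probe $z$,

$$
\frac{\nabla F(hz)-\nabla F(-hz)}{2h}\to H[z,\cdot],\qquad
\frac{\nabla F(hz)+\nabla F(-hz)-2\nabla F(0)}{h^2}\to K[z,z,\cdot].
$$

For $h\le1$, both errors are at most $h\bar M_4k^{3/2}$. The convergence is uniform over the class, so it suffices to analyze (3).

Substituting $z=z_{G(i)}=\xi_ie_i+y_i$ gives

$$
\begin{aligned}
\xi_iH[z,e_i]-H[e_i,e_i]&=\xi_iH[y_i,e_i],\\
K[z,z,e_i]-K[e_i,e_i,e_i]&=2\xi_iK[e_i,e_i,y_i]+K[y_i,y_i,e_i].
\end{aligned}
$$

The coordinates of $y_i$ are independent and centered, with variance at most $1/g$. Hence

$$
\mathbb E\,H[y_i,e_i]^2\le\bar M_2^2/g,\qquad\mathbb E\,K[e_i,e_i,y_i]^2\le\bar M_3^2/g.
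$$

For the remaining term, apply Lemma 1 to $R(y)=K[y,y,\cdot]$. Since $\|y\|^2$ is binomial with mean $k/g\ge1$,

$$
\frac1k\sum_i\mathbb E\,K[y_i,y_i,e_i]^2\le\frac{2\bar M_3^2}{k}\,\mathbb E\|y\|^4\le\frac{4\bar M_3^2k}{g^2}.
$$

The cubic coefficients are therefore estimated with root mean squared error at most

$$
2\bar M_3/\sqrt g+2\bar M_3\sqrt k/g\le4\bar M_3\sqrt k/g.
$$

Omitting them gives error at most $\bar M_3$ instead. The Taylor remainder of each effect is at most $\bar M_4/24$. Altogether,

$$
\operatorname{PE}(\hat\Delta,\gamma)\le\frac{\bar M_2}{2\sqrt g}+\frac{\bar M_3}{6}\min\Bigl\{1,\frac{4\sqrt k}{g}\Bigr\}+\frac{\bar M_4}{24}.\qquad\blacksquare
$$

### A.3 Lower Bounds in Theorems 2 and 3

For $r\in\{2,3\}$, let $N$ be a standard Gaussian in the Euclidean space of symmetric $r$-tensors on $\mathbb R^k$. With independent uniform signs $\xi_i$, define

$$
\theta=N+\alpha\sum_i\xi_ie_i^{\otimes r},\qquad P(t)=\langle\theta,t^{\otimes r}\rangle.
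$$

**Lemma 2 (A hidden diagonal).** *Suppose $\alpha\ge4$ and $\alpha^2r(16T/k)^{r-1}\le1/16$. For every $T$-pass estimator and every event $\Omega$ of probability at least $15/16$,*

$$
\mathbb E\Bigl[\mathbf 1_\Omega\,\frac1k\sum_i|\hat\Delta_i-P(e_i)|\Bigr]\ge\frac{\alpha}{16}.
$$

*Proof.* Let $V$ be the span of the query points and directions used so far, and put $\ell_i=\|\Pi_Ve_i\|^2$. Since $\sum_i\ell_i\le2T$, at most $k/8$ indices ever have $\ell_i>16T/k$ during a run.

Every number returned by a pass is a multiple of the inner product of $\theta$ with a symmetrized tensor $v_1\otimes\dots\otimes v_{r-1}\otimes w$, where $v_1,\dots,v_{r-1}\in V$. Let $\mathcal S$ be the span of the tensors measured so far. Expand $e_i^{\otimes r}$ using the components of $e_i$ in $V$ and $V^\perp$. Terms with at least two factors in $V^\perp$ are orthogonal to $\mathcal S$, so

$$
\|\Pi_{\mathcal S}e_i^{\otimes r}\|^2\le\ell_i^r+r\ell_i^{r-1}(1-\ell_i)\le r\ell_i^{r-1}.\tag{7}
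$$

Fix $i$, and halt the estimator just before any pass that would make $\ell_i>16T/k$. By Gram–Schmidt, this modified run observes $\theta$ along successive orthonormal directions, each determined by earlier answers. Given $\xi$ and those answers, the next observation is Gaussian with unit variance. Its mean is the corresponding coordinate of $\alpha\sum_j\xi_je_j^{\otimes r}$.

Consider two sign vectors that differ only at $i$. By the chain rule and (7), the Kullback–Leibler divergence between their transcripts is

$$
\tfrac12\,\mathbb E\|\Pi_{\mathcal S}(2\alpha e_i^{\otimes r})\|^2\le\tfrac18.
$$

Pinsker's inequality bounds their total variation distance by $1/4$. Any guess of $\xi_i$ from the modified run is therefore wrong with probability at least $3/8$.

The original and modified runs agree unless the latter halts. Averaging over $i$, with the convention $\operatorname{sign}0=1$, gives

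$$
\frac1k\sum_i\Pr(\operatorname{sign}\hat\Delta_i\ne\xi_i)\ge\frac38-\frac18=\frac14.
$$

The variable $P(e_i)-\alpha\xi_i$ is standard Gaussian. Its magnitude exceeds $\alpha/2\ge2$ with probability less than $1/16$. Outside that event, a wrong sign causes error at least $\alpha/2$. The expectation in the lemma is thus at least $(\frac14-\frac1{16}-\frac1{16})\frac\alpha2=\frac\alpha{16}$. $\square$

**The Quadratic and Cubic Terms.** Choose

$$
\alpha=\sqrt{\frac{k}{512T}}\quad(r=2),\qquad\alpha=\min\Bigl\{\sqrt k,\frac{k}{111T}\Bigr\}\quad(r=3).
$$

For $T\le2^{-13}k$, both choices satisfy Lemma 2 and $\alpha\le\sqrt k$.

The tensor $N$ is the symmetrization of a tensor with independent standard Gaussian entries. For unit vectors, $\|\bigotimes_ju_j-\bigotimes_jv_j\|^2\le\sum_j\|u_j-v_j\|^2$. The Sudakov–Fernique inequality therefore bounds the multilinear norm by $\mathbb E\|N\|\le r\sqrt k$. The diagonal part of $\theta$ has multilinear norm $\alpha$. By Markov's inequality, $\Omega=\{\|\theta\|\le49\sqrt k\}$ has probability at least $15/16$.

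On $\Omega$, the function $F=\bar M_rP/(49\,r!\sqrt k)$ defines an admissible head. Lemma 2 gives error at least $c\bar M_r\alpha/\sqrt k$. This yields $c\bar M_2/\sqrt T$ for $r=2$ and $c\bar M_3\min\{1,\sqrt k/T\}$ for $r=3$.

**The Remainder Term.** Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$, and put

$$
F(t)=c\bar M_4\sum_i\xi_i\,\chi(\|t-e_i\|^2).
$$

The summands have disjoint supports that avoid the origin. Their fourth derivatives are bounded independently of $k$, so $F$ is admissible for a small absolute $c$. Each pass depends on at most one sign. The error is therefore at least $c\bar M_4(1-T/k)$. Taking the largest of the three lower bounds proves Theorem 2. $\blacksquare$

**Quartic Polynomials.** Use the construction for $r=2$ and put $Q(t)=P(t\circ t)$, where $\circ$ denotes the entrywise product. Then $Q(e_i)=P(e_i)$. By the chain rule, a pass for $Q$ at $(u,v)$ can be computed from a pass for $P$ at $(u\circ u,u\circ v)$. Lemma 2 therefore applies to $Q$.

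For unit vectors $u,v,w,z$, the Cauchy–Schwarz inequality gives

$$
\Bigl|\sum_{i,j}\theta_{ij}u_iv_iw_jz_j\Bigr|\le\max_{i,j}|\theta_{ij}|.
$$

Hence $\|D^4Q\|\le24\max_{i,j}|\theta_{ij}|$. By a union bound, this maximum is at most $\alpha+\sqrt{2\log(32k^2)}$ with probability at least $15/16$. Rescaling $Q$ gives error at least

$$
\frac{c\bar M_4\,\alpha}{\alpha+\sqrt{\log k}}\ge c'\bar M_4\min\Bigl\{1,\sqrt{\frac{k}{T\log k}}\Bigr\}.
$$

This proves Theorem 3. $\blacksquare$

### A.4 Proof of Theorem 4

Throughout, $C$ depends only on $\Lambda,L,r$. Each map $z_l$ is $C$-Lipschitz.

**Neuronwise Remainders.** Define the coordinatewise Taylor remainder

$$
\rho_l(z)=\sigma(z)-\sigma(z_l(x))-\sigma'(z_l(x))\circ(z-z_l(x)).
$$

We have $c_L=w$ and $c_{l-1}=W_l^\top(\sigma'(z_l(x))\circ c_l)$. Expanding one layer at a time, starting from the output, gives the exact identity

$$
\gamma(u)=\gamma(x)+\langle\nabla\gamma(x),u-x\rangle+\sum_{l=1}^L\langle c_l,\rho_l(z_l(u))\rangle.\tag{8}
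$$

**Propagating All Patches.** For $t\in[0,1]$ and $u\in\mathcal W$, let $Z_l(t,u)$ be the matrix with columns $z_l(x+u+td_i)$. A dot denotes differentiation in $t$, and $\partial$ denotes differentiation in $u$ along an arbitrary unit vector. Call a matrix function $X(t,u)$ *controlled* if, for all $t$, $u$, and unit directions,

$$
\|X\|\le C\delta,\qquad\|\partial X\|_F\le C\delta.
$$

This property is preserved by left multiplication with a weight matrix and by integration from $0$ to $t$. We need one further rule: *if $\dot Z_l$ and $X$ are controlled, and the coordinatewise map $\phi$ satisfies $|\phi|,|\phi'|\le\Lambda$, then $\phi(Z_l)\circ X$ is controlled.*

To prove it, let $\operatorname{row}(\cdot)$ and $\operatorname{col}(\cdot)$ denote the largest Euclidean row and column norms. Both are at most the spectral norm. For unit vectors $p,q$, Cauchy–Schwarz gives

$$
|p^\top(Y\circ X)q|\le\Bigl(\sum_{a,i}p_a^2Y_{ai}^2\Bigr)^{1/2}\Bigl(\sum_{a,i}X_{ai}^2q_i^2\Bigr)^{1/2}\le\operatorname{row}(Y)\operatorname{col}(X).\tag{9}
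$$

Write $Z_l=z\mathbf 1^\top+A$, where $z=z_l(x+u)$ and $A=\int_0^t\dot Z_l$ is controlled. Then $\phi(Z_l)=\phi(z)\mathbf 1^\top+Y$ with $|Y_{ai}|\le\Lambda|A_{ai}|$. By (9) and $\delta\le\Lambda$,

$$
\|\phi(Z_l)\circ X\|\le\Lambda\|X\|+\Lambda\operatorname{row}(A)\operatorname{col}(X)\le C\delta.
$$

The product rule gives

$$
\|\partial(\phi(Z_l)\circ X)\|_F\le\Lambda\Bigl(\|\partial z\|\operatorname{row}(X)+\|\partial A\|_F\max_{a,i}|X_{ai}|+\|\partial X\|_F\Bigr)\le C\delta.
$$

This proves the rule.

Now $\dot Z_1=W_1J$ is controlled, because the patches are orthogonal. Since $\dot Z_{l+1}=W_{l+1}(\sigma'(Z_l)\circ\dot Z_l)$, induction shows that every $\dot Z_l$ is controlled. So is

$$
R_l=\int_0^t\sigma''(Z_l)\circ\dot Z_l.
$$

**Stability Under Companions.** Put $\Phi_i(t,u)=\langle d_i,\nabla\gamma(x+u+td_i)\rangle$ and

$$
a_l(u)=\sigma'(z_l(x+u))-\sigma'(z_l(x)).
$$

Then $\|a_l(u)\|\le C\|u\|$ and $\rho_l'(Z_l)=a_l(u)\mathbf 1^\top+R_l$. Differentiating (8) yields

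$$
\Phi(t,u)=J^\top\nabla\gamma(x)+\sum_l\dot Z_l^\top(a_l(u)\circ c_l)+\sum_l(R_l\circ\dot Z_l)^\top c_l.
$$

The first sum vanishes at $u=0$ and has norm at most $C\kappa\delta\|u\|$. For the second sum, columnwise Cauchy–Schwarz gives

$$
\|(X\circ Y)^\top c_l\|\le\kappa\|X\|_F\operatorname{col}(Y).
$$

Since $R_l$ and $\dot Z_l$ are controlled, the derivative $\partial$ of the second sum has norm at most $C\kappa\delta^2$. Therefore

$$
\|\Phi(t,u)-\Phi(t,0)\|\le C\kappa\delta\|u\|.\tag{10}
$$

The estimator (4) equals $\sum_\nu\omega_\nu\Phi_i(t_\nu,t_\nu Jy_i)$. Apply Lemma 1 to the map $y\mapsto\Phi(t,tJy)-\Phi(t,0)$. By (10) and $\mathbb E\|y\|^2=k/g$,

$$
\frac1k\sum_i\mathbb E\bigl(\Phi_i(t,tJy_i)-\Phi_i(t,0)\bigr)^2\le\frac{C\kappa^2\delta^4}{g}.
$$

The weights $\omega_\nu$ are positive and sum to one. The companions thus contribute at most $C\kappa\delta^2/\sqrt g$ to the patching error.

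**Quadrature.** It remains to compare $\sum_\nu\omega_\nu\Phi_i(t_\nu,0)$ with $\Delta_i=\int_0^1\Phi_i(t,0)\,dt$. Let $\zeta(t)=z_l(x+td_i)$. The chain rule and induction over layers give $\|\zeta^{(j)}\|\le C\delta$ for $1\le j\le r+1$. We also have $\|\rho_l'(\zeta)\|\le C\delta$.

Each derivative of $\rho_l(\zeta(t))$ of order $1$ to $r+1$ is a sum of boundedly many entrywise products. Every product contains at least two factors from $\rho_l'(\zeta),\zeta',\zeta'',\dots$, counted with multiplicity, and its other factors are bounded entrywise. Its $\ell_1$ norm is therefore at most $C\delta^2$.

By (8), the function $\Phi_i(t,0)-\langle d_i,\nabla\gamma(x)\rangle$ and its first $r$ derivatives are bounded by $C\kappa\delta^2$. Jackson's theorem provides a polynomial of degree at most $2m-1$ within $C\kappa\delta^2m^{-r}$ of it on $[0,1]$. The Gauss–Legendre rule integrates this polynomial exactly, so the quadrature error is at most twice that distance. This proves the first bound of the theorem. Taking $m=\lfloor T^{1/(2r+1)}\rfloor$ and $g=\lfloor T/m\rfloor$ proves the second.

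**Lower Bound.** The quadratic heads of Appendix A.3 can be diagonalized as

$$
\gamma(u)=\sum_aw_a\,\frac{\langle q_a,u-x\rangle^2}{2},
$$

with orthonormal vectors $q_a$ and $\|w\|_\infty\le M_2$. Each is an admissible network with $L=1$, activation $\sigma(z)=z^2/2$, and $c_1=w$. The quadratic lower bound with $M_2=\kappa$ completes the proof. $\blacksquare$
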